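# Asymptotic Optimality of Nonlinear Shrinkage for $p<n$: A Proof by Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2019) identify the asymptotically optimal way to shrink sample eigenvalues under the Generalized Frobenius loss and related losses. We give a short proof of their theorem. The overlaps between sample and population eigenvectors are obtained by differentiating the Marčenko–Pastur equation, a step justified by convexity alone. We assume $p/n\to c\in(0,1)$, i.i.d. underlying variables with four moments, and population spectra that converge and stay in a compact subset of $(0,\infty)$. Optimality is among rotation-equivariant estimators with convergent shrinkage functions. Convergence of a competitor's loss needs a uniform integrability condition and is false without it; optimality needs no such condition. We also prove that the estimated population eigenvalues stay away from zero and infinity. For $c>1$, we obtain the theorem with this last property as a hypothesis.

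KEY WORDS: Convexity, eigenvector overlaps, Marčenko–Pastur equation, nonlinear shrinkage.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When the dimension is comparable to the sample size, the eigenvalues of the sample covariance matrix are too dispersed. The remedy of Stein (1986) is to replace them while keeping the eigenvectors. Ledoit and Wolf (2019), henceforth LW, determine the asymptotically best replacement for every loss of the form $\|\gamma(\Sigma)-\gamma(\widetilde S)\|_{\mathrm F}^2/p$. This is their Theorem 4.5, which we take as their main result. Their Theorems 4.1–4.4 and 4.6 are special cases and variants.

Their proof draws on three bodies of work. The limiting overlaps between sample and population eigenvectors come from Ledoit and Péché (2011). Consistency of the QuEST estimator of the population eigenvalues comes from Ledoit and Wolf (2015). The passage to the limiting loss and the plug-in step come from Ledoit and Wolf (2018).

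The overlaps are the central difficulty, and several routes to them exist. Ledoit and Péché (2011) rework the resolvent recursion behind the Marčenko–Pastur law, using concentration of quadratic forms under twelve moments. Rubio and Mestre (2011) prove a more general deterministic equivalent, and Lin and Pan (2024) obtain finer results for individual eigenvectors. The shortest proof we know is that of Benaych-Georges (2022), based on Stein's formula and concentration of measure. It is written for Gaussian data, convergence in probability, and the single function $\gamma(t)=t$.

The present paper uses no resolvent recursion and no concentration inequality. Overlaps measure how sample eigenvalues respond to a change in $\Sigma$. The Marčenko–Pastur law holds for every $\Sigma$, so it already describes that response, and convexity lets us differentiate it. Consistency of QuEST then follows from a monotone scalar equation, and the plug-in step from Hurwitz's theorem. From random matrix theory we quote three classical facts, none of which concerns eigenvectors or estimation. We use no result from LW or from the three papers on which they draw.

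For $c\in(0,1)$, and under the assumptions of Section 3.1, this proves Theorems 4.1–4.6 of LW for their own estimator. Three qualifications are needed.

- Their claim that the loss of *every* admissible competitor converges is false as stated. We give the exact condition (Remark 4.1). Optimality is unaffected.
- A general $\gamma$ requires bounds on the estimated population eigenvalues, which consistency does not provide. We have not found such bounds in the literature and prove them in Appendix B.2.
- For $c>1$ we assume these bounds, so our Theorem 5.1 is narrower than theirs.

Several ideas are borrowed. The convexity device is Griffiths' (1964) lemma from statistical mechanics. That eigenvalue derivatives are squared overlaps is the Hellmann–Feynman formula. Seddik (2026) uses it for an outlying eigenvalue, and Lolas and Ying (2021) use it for the gradient of a QuEST-like criterion in an additive model. Dobriban (2017) differentiates the Marčenko–Pastur map in order to design tests, and Li et al. (2013) use its equation on the real axis for spectrum estimation. The view of shrinkage as conditioning under an overlap measure appears in Février et al. (2024). Our contribution is to deduce the whole overlap law from the eigenvalue law, and to complete the proof from there.

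Section 2 treats finite samples, and Section 3 sets up the asymptotics. Section 4 states the main theorem, Section 5 covers $p>n$, and Section 6 concludes. The proofs are in the appendices.

## 2 Analysis in Finite Samples

### 2.1 Basic Setup

Let $Y$ be the $n\times p$ data matrix. Write the population and sample covariance matrices as
$$\Sigma=\sum_{j=1}^p\tau_j\,v_jv_j',\qquad S:=Y'Y/n=\sum_{i=1}^p\lambda_i\,u_iu_i',$$
with eigenvalues in nondecreasing order. We suppress the index $n$ where convenient, and identify a distribution with its distribution function.

**Definition 2.1.** *A rotation-equivariant estimator has the form $\widetilde S:=\sum_i\widetilde\varphi_n(\lambda_i)\,u_iu_i'$, where the positive function $\widetilde\varphi_n$ may depend on the data.*

The *overlap measure* is the probability measure
$$\Theta_n:=\frac1p\sum_{i,j}(u_i'v_j)^2\,\delta_{(\lambda_i,\tau_j)} .$$
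Its marginals are the empirical distributions $F_n$ of the $\lambda_i$ and $H_n$ of the $\tau_j$. For any functions $f$ and $g$,
$$\frac1p\mathsf{Tr}\big[g(S)f(\Sigma)\big]=\int g(x)f(t)\,d\Theta_n(x,t).\tag{2.1}$$

### 2.2 Four Types of Loss Function

Let $\gamma$ be continuous and strictly monotone on $(0,\infty)$. For the Kullback–Leibler loss, whose logarithm requires $\gamma$ to have constant sign, take $\gamma>0$. Expanding each loss in Table 2.1 and applying (2.1) gives
$$\mathcal L_n(\Sigma,\widetilde S)=\int \ell\big(\widetilde\varphi_n(x),t\big)\,d\Theta_n(x,t),\tag{2.2}$$
where $\ell$ is continuous and nonnegative.

| Loss | $p\,\mathcal L_n$ | $\ell(d,t)$ | $D(\nu)$ |
|---|---|---|---|
| Generalized Frobenius | $\Vert\gamma(\Sigma)-\gamma(\widetilde S)\Vert_{\mathrm F}^2$ | $(\gamma(t)-\gamma(d))^2$ | $\gamma^{-1}(\nu[\gamma])$ |
| Generalized Kullback–Leibler | $\frac12(\mathsf{Tr}A-\log\det A-p)$, with $A=\gamma(\widetilde S)^{-1}\gamma(\Sigma)$ | $\frac12\big(\frac{\gamma(t)}{\gamma(d)}-\log\frac{\gamma(t)}{\gamma(d)}-1\big)$ | $\gamma^{-1}(\nu[\gamma])$ |
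| Quadratic | $\Vert\Sigma^{-1}\widetilde S-\mathbb I\Vert_{\mathrm F}^2$ | $(d/t-1)^2$ | $\nu[t^{-1}]/\nu[t^{-2}]$ |
| Inverse Quadratic | $\Vert\widetilde S^{-1}\Sigma-\mathbb I\Vert_{\mathrm F}^2$ | $(t/d-1)^2$ | $\nu[t^2]/\nu[t]$ |

Table 2.1: Losses and shrinkage formulas, with $\nu[f]:=\int f\,d\nu$. The Log-Euclidean and Fréchet losses of LW are the first row with $\gamma=\log$ and $\gamma=\sqrt{\cdot}$.

If $\nu$ is a probability measure with compact support in $(0,\infty)$, then $D(\nu)$ is the unique minimizer of $d\mapsto\int\ell(d,t)\,d\nu(t)$. Indeed, rows one, three and four are quadratic in $\gamma(d)$, $d$ and $1/d$, respectively. In row two, $a\mapsto\nu[\gamma]/a+\log a$ is smallest at $a=\nu[\gamma]$.

We also apply $D$ to measures whose mass is not one. If $\nu[\gamma]$ then falls outside the range of $\gamma$, we set $D(\nu):=1$. This convention acts only where the formula of LW is undefined.

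## 3 Large-Dimensional Asymptotic Framework

### 3.1 Assumptions and Classical Facts

**Assumption 1 (Dimension).** *As $n\to\infty$, $p/n\to c\in(0,1)$.*

**Assumption 2 (Population Covariance Matrix).** *$\Sigma_n$ is nonrandom, its eigenvalues lie in a fixed interval $[\underline h,\overline h]\subset(0,\infty)$ for large $n$, and $H_n$ converges weakly to a distribution $H$.*

**Assumption 3 (Data Generating Process).** *$Y_n=X_n\Sigma_n^{1/2}$. As usual for almost sure statements, $X_n$ is the $n\times p$ corner of an infinite array of i.i.d. real variables. These have mean zero, variance one, and finite fourth moment.*

LW require in addition twelve moments and that $H$ be supported on finitely many intervals. The following facts hold under Assumptions 1–3, and also when $c>1$. Put
$$Z(\zeta):=-\frac1\zeta+c\int\frac{t}{1+t\zeta}\,dH(t).$$

**Fact 1 (Silverstein, 1995).** *Almost surely, $F_n$ converges weakly to a nonrandom distribution $F=F_{c,H}$. The limiting spectral distribution of $YY'/n$ has Stieltjes transform*
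$$\underline m(z):=\frac{c-1}{z}+c\int\frac{dF(x)}{x-z}.$$
*For $z\in\mathbb C^+$, $\underline m(z)$ is the only solution $\zeta\in\mathbb C^+$ of $Z(\zeta)=z$.*

**Fact 2 (Silverstein and Choi, 1995).** *The function $\underline m$ extends continuously from $\mathbb C^+$ to $\mathbb C^+\cup(0,\infty)$. On $(0,\infty)$, $F$ has density $F'=\mathsf{Im}\,\underline m/(\pi c)$.*

**Fact 3 (Bai and Yin, 1993).** *The largest and the $\min(n,p)$th largest eigenvalues of $W:=X'X/n$ converge almost surely to $(1+\sqrt c)^2$ and $(1-\sqrt c)^2$, respectively.*

We note three consequences. First, the open set $B:=\{x>0:\mathsf{Im}\,\underline m(x)>0\}$ carries all the mass of $F$ on $(0,\infty)$. Second, almost surely for large $n$, exactly $\min(n,p)$ sample eigenvalues are nonzero, and they lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. This is because $\underline h\,XX'\preceq YY'\preceq\overline h\,XX'$. Third, $\lambda_{\min}(W)\Sigma\preceq S\preceq\lambda_{\max}(W)\Sigma$ gives, for the quantile functions,
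$$(1-\sqrt c)_+^2\,H^{-1}\le F^{-1}\le(1+\sqrt c)^2\,H^{-1}.\tag{3.1}$$

Every pair $(c,G)$, with $0<c\ne1$ and $G$ a distribution with compact support in $(0,\infty)$, arises as the limit of such a model. All statements about $F_{c,H}$ therefore apply to $F_{c,G}$.

**Assumption 4 (Nonlinear Shrinkage Function).** *There are a nonrandom positive Borel function $\widetilde\varphi$ and a Borel set $O\subset(0,\infty)$ with $F((0,\infty)\setminus O)=0$ such that, almost surely, $\widetilde\varphi_n(x_n)\to\widetilde\varphi(x)$ whenever $x_n\to x\in O$.*

For positive shrinkage functions, Assumption 5 of LW implies this, with $O$ the interior of the support of $F$.

### 3.2 Overlaps of Sample and Population Eigenvectors

For $x,t>0$, define
$$\theta(x,t):=\frac{c\,t}{x\,|1+t\,\underline m(x)|^2}.\tag{3.2}$$
This is Equation (3.6) of LW, since $1-c-cx\,\breve m_F(x)=-x\,\underline m(x)$ in their notation. The next result is due to Ledoit and Péché (2011), under twelve moments. Appendix A gives the new proof.

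**Theorem 3.1.** *Under Assumptions 1–3, almost surely, $\Theta_n$ converges weakly to $d\Theta:=\theta(x,t)\,dH(t)\,dF(x)$.*

The first marginal of $\Theta$ is $F$. Hence $d\nu_x(t):=\theta(x,t)\,dH(t)$ has mass one for $F$-almost every $x$, and by continuity for every $x\in B$.

### 3.3 The QuEST Function

For $\mathbf t\in(0,\infty)^p$, let $G^{\mathbf t}$ be the empirical distribution of its entries, and let $F^{\mathbf t}:=F_{p/n,\,G^{\mathbf t}}$. The QuEST function of Ledoit and Wolf (2015) and its least-squares criterion are
$$q^i(\mathbf t):=p\int_{(i-1)/p}^{i/p}(F^{\mathbf t})^{-1}(v)\,dv,\qquad R_n(\mathbf t):=\frac1p\sum_{i=1}^p\big[q^i(\mathbf t)-\lambda_i\big]^2 .$$
Let $\widehat{\boldsymbol\tau}_n$ be any minimizer of $R_n$ over $(0,\infty)^p$, and let $\widehat H_n:=G^{\widehat{\boldsymbol\tau}_n}$.

**Theorem 3.2.** *Under Assumptions 1–3, there is a constant $\kappa>0$ such that, almost surely:*

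*(a) for large $n$, minimizers exist and all lie in $[\kappa,1/\kappa]^p$;*

*(b) $\widehat H_n$ converges weakly to $H$.*

**Remark 3.1.** Together, (a) and (b) imply the mean-square consistency proved by Ledoit and Wolf (2015). Consistency alone cannot replace (a). Changing $\widehat\tau_1$ to $n^{-2}$ preserves it, but for $\gamma(t)=t^{-2}$ this adds a term of order $n$ to the sum in (4.1) below. ■

## 4 Asymptotically Optimal Nonlinear Shrinkage Estimators

Let $\widehat\theta_n$ be the function (3.2) for the pair $(p/n,\widehat H_n)$, with boundary values as in Fact 2. The estimator of LW is $\widehat S_n:=\sum_i\widehat\varphi_n(\lambda_i)u_iu_i'$, where
$$\widehat\varphi_n(x):=D(\widehat\nu_{n,x}),\qquad d\widehat\nu_{n,x}(t):=\widehat\theta_n(x,t)\,d\widehat H_n(t).$$
For the two generalized losses this reads
$$\widehat\varphi_n(\lambda_i)=\gamma^{-1}\Big(\frac1p\sum_{j=1}^p\gamma(\widehat\tau_j)\,\widehat\theta_n(\lambda_i,\widehat\tau_j)\Big).\tag{4.1}$$
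Define the limiting loss and the oracle shrinkage function by
$$\mathcal M(\varphi):=\iint\ell\big(\varphi(x),t\big)\,\theta(x,t)\,dH(t)\,dF(x),\qquad\varphi^*(x):=D(\nu_x)\quad(x\in B).$$

**Theorem 4.1.** *Suppose Assumptions 1–3 hold, and let $\mathcal L_n$ be any loss in Table 2.1.*

*(a) If $\widetilde\varphi_n$ satisfies Assumption 4, then almost surely $\liminf_n\mathcal L_n(\Sigma_n,\widetilde S_n)\ge\mathcal M(\widetilde\varphi)$. The loss converges to $\mathcal M(\widetilde\varphi)$ if the integrands in (2.2) are uniformly integrable under $\Theta_n$. This holds, in particular, if the eigenvalues of $\widetilde S_n$ stay in a compact subset of $(0,\infty)$.*

*(b) The function $\varphi^*$ minimizes $\mathcal M$, uniquely up to $F$-null sets.*

*(c) The functions $\widehat\varphi_n$ satisfy Assumption 4 with limit $\varphi^*$, and $\mathcal L_n(\Sigma_n,\widehat S_n)\to\mathcal M(\varphi^*)$ almost surely.*

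Thus $\widehat S_n$ is asymptotically at least as good as every estimator that satisfies Assumption 4.

**Remark 4.1.** The condition in (a) cannot be dropped. Take Gaussian data, $\Sigma_n=\mathbb I$, and the Generalized Frobenius loss with $\gamma=\log$. Let $\widetilde\varphi_n$ equal one everywhere except that $\widetilde\varphi_n(\lambda_1)=e^{-n}$. Assumption 5 of LW holds with $\widetilde\varphi\equiv1$, yet the loss is $n^2/p\to\infty$. In fact, when $\mathcal M(\widetilde\varphi)<\infty$, uniform integrability is necessary for convergence to $\mathcal M(\widetilde\varphi)$ (Billingsley, 1999, Theorem 3.6). ■

## 5 Singular Case: $p>n$

**Assumption 5 (Singular).** *As $n\to\infty$, $p/n\to c\in(1,\infty)$.*

Now $F$ has an atom of mass $1-1/c$ at zero. Let $\psi_0$ be the positive root of $c\int t\psi/(1+t\psi)\,dH(t)=1$, and put
$$\theta(0,t):=\frac1{(1-1/c)(1+t\psi_0)} .$$
Define $\widehat\theta_n(0,t)$ in the same way from $(p/n,\widehat H_n)$, and let $\varphi^*(0):=D(\nu_0)$. Add to Assumption 4 the requirement that $\widetilde\varphi_n(0)\to\widetilde\varphi(0)$ almost surely.

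**Theorem 5.1.** *Under Assumptions 2, 3 and 5, the conclusion of Theorem 3.1 holds. So do those of Theorem 4.1, for any $\widehat{\boldsymbol\tau}_n$ that, almost surely for large $n$, satisfies $R_n(\widehat{\boldsymbol\tau}_n)\le R_n(\boldsymbol\tau_n)$ and has its entries in a compact subset of $(0,\infty)$ not depending on $n$.*

One such choice is a minimizer of $R_n$ over $[\kappa,1/\kappa]^p$, where $[\underline h,\overline h]\subset[\kappa,1/\kappa]$. LW state their Theorem 5.1 for the unrestricted minimizer. We do not know whether that minimizer obeys the required bounds when $c>1$.

## 6 Conclusion

Under Assumptions 1–3, this paper has

- derived the Ledoit–Péché overlap law from the eigenvalue law by one differentiation;
- shown that the QuEST minimizer exists for large $n$, is consistent, and stays away from zero and infinity;
- proved that the estimators of LW are optimal, for all losses in Table 2.1, among those satisfying Assumption 4.

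For $c>1$, it remains to decide whether the bounds assumed in Theorem 5.1 hold automatically.

## A Proof of Theorem 3.1

The first three steps hold for both $c<1$ and $c>1$.

**Step 1: The derivative of the limit.** For $y>0$, put $\psi=\psi(y):=\underline m(-y)>0$. By Fact 1 and continuity, $Z(\psi)=-y$, that is,
$$y\psi+c\int\frac{t\psi}{1+t\psi}\,dH(t)=1.\tag{A.1}$$
The left side has a positive derivative in $\psi$. Fix a monomial $f$, and replace $H$ by its image under $t\mapsto t+s\,tf(t)$, with $|s|$ small. By the implicit function theorem, the positive root $\psi(s,y)$ is smooth. Differentiating $Z(\psi)=-y$ at $s=0$ gives
$$Z'(\psi)\,\partial_y\psi=-1,\qquad Z'(\psi)\,\partial_s\psi=-c\int\frac{tf(t)}{(1+t\psi)^2}\,dH(t).$$
Eliminating $Z'(\psi)$,
$$\partial_s\psi(0,y)=c\,\partial_y\int f(t)\,\frac{t\psi}{1+t\psi}\,dH(t).\tag{A.2}$$

**Step 2: The limit of the derivative.** Put $E:=Yf(\Sigma)Y'/n$ and
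$$\Gamma_s:=\big(YY'/n+sE+y\mathbb I\big)^{-1},\qquad\psi_n(s):=\tfrac1n\mathsf{Tr}\,\Gamma_s .$$
We have $YY'/n+sE=X\big(\Sigma+s\Sigma f(\Sigma)\big)X'/n$. So Fact 1, applied to the perturbed population matrix, gives $\psi_n(s)\to\psi(s,y)$ almost surely. One null set serves for all monomials $f$, all small rational $s$, and all $y>0$.

The function $\psi_n$ is convex, because $\psi_n''(s)=\frac2n\mathsf{Tr}[(E\Gamma_s)'\Gamma_s(E\Gamma_s)]\ge0$. Hence, for small $s>0$,
$$\frac{\psi_n(0)-\psi_n(-s)}{s}\le\psi_n'(0)\le\frac{\psi_n(s)-\psi_n(0)}{s}.$$
Letting $n\to\infty$ and then $s\downarrow0$ shows that $\psi_n'(0)\to\partial_s\psi(0,y)$. Since $Y'\Gamma_0^2Y/n=S(S+y\mathbb I)^{-2}$, Equation (2.1) gives
$$\psi_n'(0)=-\frac1n\mathsf{Tr}[\Gamma_0^2E]=-\frac pn\int\frac{x\,f(t)}{(x+y)^2}\,d\Theta_n(x,t).\tag{A.3}$$

**Step 3: Identification.** The $\Theta_n$ eventually live on the compact set $[0,\overline\lambda]\times[\underline h,\overline h]$. Let $\Theta$ be any weak limit point; its marginals are $F$ and $H$. By (A.2) and (A.3), the two sides of
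$$\int f(t)\,\frac{x}{x+y}\,d\Theta(x,t)=\int f(t)\,\frac{t\psi(y)}{1+t\psi(y)}\,dH(t)\tag{A.4}$$
have the same derivative in $y$. Both vanish as $y\to\infty$, so (A.4) holds. It extends to all continuous $f$ by Weierstrass' theorem. Subtract both sides from $\int f\,dH$, divide by $y$, and continue analytically in $z=-y$:
$$\int\frac{f(t)}{x-z}\,d\Theta(x,t)=-\frac1z\int\frac{f(t)}{1+t\,\underline m(z)}\,dH(t),\qquad z\in\mathbb C\setminus[0,\infty).\tag{A.5}$$

As $z\in\mathbb C^+$ tends to $x\in B$, the right side extends continuously, with imaginary part
$$\int f(t)\,\frac{t\,\mathsf{Im}\,\underline m(x)}{x\,|1+t\,\underline m(x)|^2}\,dH(t)=\pi F'(x)\int f(t)\,\theta(x,t)\,dH(t).$$
By Stieltjes inversion, $d\Theta=\theta\,dH\,dF$ on $\{x\in B\}$. For $c<1$ we have $F(B)=1$, so the limit point is unique and Theorem 3.1 is proved.

**Step 4: The atom when $c>1$.** Here (A.1) shows that $\psi(y)\to\psi_0$ as $y\downarrow0$. Put $z=-y$ in (A.5), multiply by $y$, and let $y\downarrow0$. This gives
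$$\Theta(\{0\}\times dt)=\frac{dH(t)}{1+t\psi_0}=F(\{0\})\,\theta(0,t)\,dH(t).$$
Since $F(B\cup\{0\})=1$, the limit point is again unique. ■

## B Proof of Theorem 3.2

### B.1 Continuity and Consistency

This subsection holds for both $c<1$ and $c>1$. We first record two standard bounds, valid for $z\in\mathbb C^+\cup(0,\infty)$:
$$c\int\Big|\frac{t\,\underline m(z)}{1+t\,\underline m(z)}\Big|^2dH(t)\le1,\qquad|1+z\,\underline m(z)|\le\sqrt c.\tag{B.1}$$
On $\mathbb C^+$, the first follows from
$$\mathsf{Im}\,Z(\zeta)=\mathsf{Im}\,\zeta\cdot\Big(|\zeta|^{-2}-c\int t^2|1+t\zeta|^{-2}dH\Big)>0\quad\text{at }\zeta=\underline m(z).$$
The second follows from the first by Cauchy–Schwarz, since $1+\zeta Z(\zeta)=c\int t\zeta/(1+t\zeta)\,dH$. Both pass to $(0,\infty)$ by Fact 2 and Fatou's lemma. In particular, $1+t\,\underline m(x)\neq0$ at every atom $t$ of $H$, so $\widehat\theta_n(x,\widehat\tau_j)$ is finite for all $x>0$.

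**Lemma B.1.** *Let $c_k\to c$, and let $G_k$ be distributions with compact support in $(0,\infty)$. Give the index $k$ to the objects attached to $(c_k,G_k)$.*

*(a) $G_k\to H$ weakly if and only if $F_{c_k,G_k}\to F$ weakly.*

*(b) In that case, $\underline m_k(x_k)\to\underline m(x)$ whenever $x_k\to x\in B$.*

**Proof.** (a) Put $\eta(a):=\int(1+ta)^{-1}dH(t)$ for $a>0$, so that (A.1) reads $y\psi=1-c+c\,\eta(\psi)$. Distributions on $[0,\infty)$ converge weakly to a given distribution if and only if their Stieltjes transforms converge to its transform on some open interval of the negative axis. It therefore suffices to compare convergence of $\eta_k$ with convergence of $\psi_k$.

If $G_k\to H$, the increasing functions $a\mapsto ya-1+c_k-c_k\eta_k(a)$ converge to a strictly increasing limit. So their zeros converge, that is, $\psi_k(y)\to\psi(y)$.

Conversely, if $\psi_k(y)\to\psi(y)$ for all $y>0$, the equation gives $\eta_k(\psi_k(y))\to\eta(\psi(y))$. Since $|\eta_k'(a)|\le1/a$, it follows that $\eta_k\to\eta$ on the range of $\psi$, which is an open interval.

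(b) Since $|t/(1+t\zeta)|\le1/\mathsf{Im}\,\zeta$, we have $Z_k\to Z$ pointwise and locally boundedly on $\mathbb C^+$, hence locally uniformly. By Fact 2, choose $z_k\in\mathbb C^+$ with $|z_k-x_k|+|\underline m_k(z_k)-\underline m_k(x_k)|<1/k$.

The nonconstant analytic function $Z-x$ vanishes at $\underline m(x)\in\mathbb C^+$. By Hurwitz's theorem, $Z_k-z_k$ has zeros $\zeta_k\to\underline m(x)$. The uniqueness in Fact 1 forces $\zeta_k=\underline m_k(z_k)$. ■

**Lemma B.2.** *Almost surely, $R_n(\boldsymbol\tau_n)\to0$, and every sequence $\mathbf t_n$ with $R_n(\mathbf t_n)\to0$ satisfies $G^{\mathbf t_n}\to H$ weakly.*

**Proof.** Both $F^{\boldsymbol\tau_n}$ and $F_n$ converge weakly to $F$, by Lemma B.1(a) and Fact 1. Their supports are uniformly bounded, by (3.1) and Fact 3. So their quantile functions converge to $F^{-1}$ in $L^2(0,1)$, and Jensen's inequality gives
$$R_n(\boldsymbol\tau_n)\le\big\|(F^{\boldsymbol\tau_n})^{-1}-F_n^{-1}\big\|_{L^2}^2\to0 .$$

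If $R_n(\mathbf t_n)\to0$, the empirical distribution function of the $q^i(\mathbf t_n)$ has the same weak limit $F$ as $F_n$. It differs from $F^{\mathbf t_n}$ by at most $1/p$ everywhere, because each $q^i$ is an average of quantiles of order between $(i-1)/p$ and $i/p$. Thus $F^{\mathbf t_n}\to F$, and Lemma B.1(a) applies. ■

### B.2 Bounds on the Estimated Eigenvalues

This subsection is needed only because the search for $\widehat{\boldsymbol\tau}_n$ is unrestricted. Fix $p<n$ and $\mathbf t$. In the two lemmas below, $F$, $\underline m$, $\psi$, $\theta$ and $B$ refer to the pair $(p/n,G^{\mathbf t})$. Put
$$\rho_j(x):=\frac x{t_j}\,\theta(x,t_j)\,F'(x)=\frac{(p/n)\,F'(x)}{|1+t_j\,\underline m(x)|^2},\qquad I_i:=\Big\{x\in B:\tfrac{i-1}p<F(x)<\tfrac ip\Big\}.$$
The sets $I_i$ cover $B$ up to finitely many points, and $F(I_i)=1/p$.

**Lemma B.3.** *Each $\rho_j$ is a probability density, and $\partial q^i/\partial t_j=\int_{I_i}\rho_j(x)\,dx$.*

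**Proof.** Apply (A.4) with an $f$ that vanishes at all atoms of $G^{\mathbf t}$ except $t_j$. This gives
$$\int\frac{\rho_j(x)}{x+y}\,dx=\frac{\psi}{1+t_j\psi}.$$
Multiplying by $y$ and letting $y\to\infty$ shows that $\int\rho_j=1$.

Now replace $t_j$ by $t_j+s$, and mark this with a superscript $s$. By Lemma B.1(b) and Scheffé's lemma, $s\mapsto\rho_j^s$ is continuous in $L^1$. The computation leading to (A.2) gives
$$\partial_s\psi^s=\frac1n\,\partial_y\frac{\psi^s}{1+(t_j+s)\psi^s}=-\frac1n\int\frac{\rho_j^s(x)}{(x+y)^2}\,dx .$$
Integration by parts gives $\psi^s-\psi=\frac pn\int(F^s-F)(x)\,(x+y)^{-2}dx$. Integrating the previous display in $s$ and using uniqueness of Stieltjes transforms,
$$F^s-F=-\frac1p\int_0^s\rho_j^\sigma\,d\sigma=-\frac sp\,\rho_j+o(s)\quad\text{in }L^1(0,\infty).$$

Finally, $q^i=\int_0^\infty\chi(F(x))\,dx$ with $\chi(v):=\min\{1,(i-pv)_+\}$. Since $\chi$ is Lipschitz, the $o(s)$ term may be dropped. The difference quotient $[\chi(F-s\rho_j/p)-\chi(F)]/s$ is bounded by $\rho_j$ and tends almost everywhere to $\rho_j\mathbf 1_{I_i}$. Dominated convergence finishes the proof. ■

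**Lemma B.4.** *Suppose $p/n\le\bar c<1$ and all $\lambda_i\in[\underline\lambda,\overline\lambda]$. There are $\varepsilon,\kappa>0$, depending only on $\bar c,\underline\lambda,\overline\lambda$, such that whenever $R_n(\mathbf t)<\varepsilon^2$,*
$$\partial R_n/\partial t_j<0\ \text{ if }t_j<\kappa,\qquad\partial R_n/\partial t_j>0\ \text{ if }t_j>1/\kappa .$$

**Proof.** Let $r(x):=q^i-\lambda_i$ on $I_i$. By Lemma B.3 and Cauchy–Schwarz,
$$\frac p2\,\frac{\partial R_n}{\partial t_j}=\int r\rho_j\,dx,\qquad\int|r|\,dF\le R_n^{1/2}<\varepsilon .$$
Put $K:=4/(1-\sqrt{\bar c})^2$. By (3.1) and (B.1),
$$x/K\le q^i\le Kx\quad(x\in I_i),\qquad\frac{1-\sqrt{\bar c}}{x}\le|\underline m(x)|\le\frac2x .$$
Fix $\delta\in(\bar c,1)$ and put $\varepsilon:=(1-\delta)\underline\lambda/2$. On any set $J$ where $|1+t_j\underline m|^2\ge\bar c/\delta$, we have $\rho_j\le\delta F'$. Such a set satisfies $\int_J\rho_j\le\delta$ and $\int_J|r|\rho_j<\varepsilon$. Take $\kappa$ small enough that $J$ has this property in both cases below.

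- If $t_j<\kappa$, let $J:=\{x\ge\underline\lambda/(2K)\}$, on which $|t_j\underline m|\le4K\kappa/\underline\lambda$ is small. Off $J$ we have $r\le-\underline\lambda/2$. Hence $\int r\rho_j<-(1-\delta)\underline\lambda/2+\varepsilon=0$.
- If $t_j>1/\kappa$, let $J:=\{x\le2K\overline\lambda\}$, on which $|t_j\underline m|\ge(1-\sqrt{\bar c})/(2K\overline\lambda\kappa)$ is large. Off $J$ we have $r\ge\overline\lambda$. Hence $\int r\rho_j>(1-\delta)\overline\lambda-\varepsilon>0$. ■

**Proof of Theorem 3.2.** Fix $\bar c\in(c,1)$, and decrease $\kappa$ so that $[\underline h,\overline h]\subset[\kappa,1/\kappa]$. Almost surely for large $n$, Lemma B.4 applies, and $R_n(\boldsymbol\tau_n)<\varepsilon^2$ by Lemma B.2.

By Lemma B.3, the $q^i$ are Lipschitz. So $R_n$ attains its minimum on each box $[\kappa',1/\kappa']^p$ with $0<\kappa'\le\kappa$. This minimum is at most $R_n(\boldsymbol\tau_n)$, so Lemma B.4 places every minimizer in $[\kappa,1/\kappa]^p$. The boxes exhaust $(0,\infty)^p$, which proves (a). Part (b) follows from $R_n(\widehat{\boldsymbol\tau}_n)\le R_n(\boldsymbol\tau_n)$ and Lemma B.2. ■

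## C Proofs of the Theorems in Sections 4 and 5

### C.1 Proof of Theorem 4.1

Fix an outcome for which the almost sure statements above hold.

(a) By Theorem 3.1 and Skorokhod's representation, an auxiliary probability space carries pairs $(\xi_n,T_n)$ with law $\Theta_n$ that converge to a pair $(\xi,T)$ with law $\Theta$. Since $\xi\in O$ with probability one,
$$\ell\big(\widetilde\varphi_n(\xi_n),T_n\big)\to\ell\big(\widetilde\varphi(\xi),T\big).$$
By (2.2), the left side has expectation $\mathcal L_n$. The right side has expectation $\mathcal M(\widetilde\varphi)$. Fatou's lemma gives the lower bound, and uniform integrability gives convergence.

(b) For each $x\in B$, the inner integral in $\mathcal M$ is uniquely minimized at $D(\nu_x)$, by Section 2.2.

(c) Let $x_n\to x\in B$. By Theorem 3.2(b) and Lemma B.1(b), the value of $\underline m$ at $x_n$ for the pair $(p/n,\widehat H_n)$ converges to the nonreal number $\underline m(x)$. Hence $\widehat\theta_n(x_n,\cdot)\to\theta(x,\cdot)$ uniformly on $[\kappa,1/\kappa]$. This interval supports $\widehat H_n$, so $\widehat\nu_{n,x_n}[f]\to\nu_x[f]$ for every continuous $f$ on $(0,\infty)$. As $\nu_x[\gamma]$ lies in the range of $\gamma$, which is an open interval, $\widehat\varphi_n(x_n)\to\varphi^*(x)$ for each of the four losses. This is Assumption 4 with $O=B$.

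It remains to bound the integrand in (2.2). Apply (B.1) to $(p/n,\widehat H_n)$, writing $\underline m$ for the transform of that pair at $\lambda_i$. Since $1/(1+t\underline m)=1-t\underline m/(1+t\underline m)$, we get
$$\int\frac{d\widehat H_n(t)}{|1+t\underline m|^2}\le2+\frac{2n}p,\qquad|1+t\underline m|\le1+\frac{t\,(1+\sqrt{p/n})}{\lambda_i}.$$
By (3.2), the masses of the measures $\widehat\nu_{n,\lambda_i}$ are therefore bounded above and away from zero, uniformly in $i$ and large $n$. These measures live on $[\kappa,1/\kappa]$.

For the two generalized losses, $\gamma(\widehat\varphi_n(\lambda_i))$ equals $\widehat\nu_{n,\lambda_i}[\gamma]$ or $\gamma(1)$. It is thus bounded, and bounded away from zero when $\gamma>0$. For the two quadratic losses, $\widehat\varphi_n(\lambda_i)$ is a weighted average of the $\widehat\tau_j$, so it lies in $[\kappa,1/\kappa]$. In every case $\ell(\widehat\varphi_n(\lambda_i),\tau_j)$ is uniformly bounded, and part (a) applies. ■

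### C.2 Proof of Theorem 5.1

Appendix A gives the limit of $\Theta_n$. Lemma B.2 and the hypothesis on $\widehat{\boldsymbol\tau}_n$ supply the bounds and the weak convergence that Theorem 3.2 provided for $c<1$. Only the point $x=0$ needs further attention.

In (a), if $\xi=0$, then $\xi_n=0$ eventually, because no sample eigenvalue lies in $(0,\underline\lambda)$. So $\widetilde\varphi_n(\xi_n)\to\widetilde\varphi(\xi)$ still holds.

In (b) and (c), the equation defining $\psi_0$ shows that $\nu_0$ and $\widehat\nu_{n,0}$ have mass one. The root of that equation for $(p/n,\widehat H_n)$ converges to $\psi_0$, by the monotonicity argument of Lemma B.1(a). Hence $\widehat\theta_n(0,\cdot)\to\theta(0,\cdot)$ uniformly on $[0,\infty)$, and $\widehat\varphi_n(0)\to\varphi^*(0)\in(0,\infty)$. The rest of Appendix C.1 is unchanged. ■
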